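# Stochastic Feedback Graphs: The Exact Asymptotic Rate at the Optimal Finite-Time Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the finite-time cost of asymptotic optimality in stochastic online learning with a feedback graph. Marinov, Mohri and Zimmert (2022) gave the regret bound $O(c^*\log T+d^*\log^2(1/\Delta_{\min})+\gamma K\log K)$, where $c^*$ and $d^*$ are the asymptotic and finite-time complexities of the instance. We give an anytime algorithm with regret $(2+o(1))c^*\log T+O(d^*\log K\log(2\alpha))$, where $\alpha$ is the independence number. The constant $2$ is optimal, the factor in front of $d^*$ no longer grows as the gaps shrink, and the term $\gamma K\log K$ disappears. The same algorithm has worst-case regret $O(\sqrt{\alpha T\log K})$. A matching lower bound shows that the factor $\log K\log(2\alpha)$ is optimal for every $K$ and $\alpha$.

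## 1 Introduction

In online learning with a feedback graph (Mannor and Shamir, 2011), a learner repeatedly plays one of $K$ arms and sees the rewards of that arm and its neighbors. The model includes both bandits and full information. With stochastic rewards, a poor arm can be worth playing for what it reveals, so the best way to explore depends on the unknown reward gaps as well as on the graph.

Early gap-dependent guarantees involve clique covers (Caron et al., 2012), dominating sets (Buccapatnam et al., 2014) or independent sets (Cohen et al., 2016; Lykouris et al., 2020). The correct asymptotic complexity is the value $c^*$ of a linear program (LP). Wu et al. (2015), Li et al. (2020) and Atsidakou et al. (2022) attain it up to a constant factor, with large additive terms. General methods for structured problems approach the exact constant under regularity assumptions (Graves and Lai, 1997; Combes et al., 2017; Wagenmaker and Foster, 2023), but they do not identify the right additive term for feedback graphs.

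The closest work is that of Marinov et al. (2022). They showed that $c^*$ alone cannot describe the regret in finite time, and introduced a second quantity $d^*$, which they justified by a local minimax lower bound. Their main upper bound, Theorem 5.2, is
$$\mathrm{Reg}(T)=O\big(c^*\log T+d^*\log^2(1/\Delta_{\min})+\gamma K\log K\big),\tag{1}$$
where $\gamma$ is the domination number and $\Delta_{\min}$ is the smallest positive gap. We know of no later improvement of (1).

Other work concerns worst-case regret. In terms of the independence number $\alpha$, the minimax rate is $\sqrt{\alpha T}$ up to a factor $\sqrt{\log K}$ (Mannor and Shamir, 2011). Eldowa et al. (2023) and Kocák and Carpentier (2023) refine this rate. Best-of-both-worlds algorithms (Ito et al., 2022; Rouyer et al., 2022) add polylogarithmic stochastic regret, but do not attain $c^*$. Wu et al. (2015) asked for a single algorithm that meets both the instance-dependent and the minimax lower bound.

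We give an algorithm that needs neither the horizon nor a unique optimal arm, and whose regret satisfies
$$\mathrm{Reg}(T)\le 2c^*\Lambda+O\Big(c^*\sqrt{\Lambda\log(K+\Lambda)}+\kappa\,d^*\log K\Big).\tag{2}$$
Here $\Lambda=\max\{0,\log(T\Delta_{\min}^2)\}$, $\kappa=\min\{J,\log(2\alpha)\}$, and $J$ is the number of dyadic scales occupied by the gaps. The regret is also $O(\sqrt{\alpha T\log K})$, which answers the question of Wu et al., up to the logarithm, for undirected graphs with self-loops. Both bounds are in Theorem 5.3. Theorem 4.1 shows that the factor $\kappa\log K$ is necessary, even for algorithms that settle for a constant multiple of $c^*\log T$.

## 2 Learning scenario

The learner knows an undirected graph on $[K]$, $K\ge2$, with a self-loop at every vertex. We write $N_i\ni i$ for the neighborhood of $i$. In round $t$ the learner plays an arm $i_t$ and observes the rewards of all arms in $N_{i_t}$.

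Reward vectors are i.i.d. over rounds. The reward of arm $i$ has mean $\mu_i\in[0,1]$ and is sub-Gaussian with variance proxy $1$. An instance is *Gaussian* if its rewards are independent normal variables of variance $1$.

Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $I^*\ne[K]$ be the set of optimal arms. The regret is $\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\Delta_{i_t}$. We write $x(A)=\sum_{j\in A}x_j$. Logarithms are natural unless a base is shown. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

We use the two complexity measures of Marinov et al. (2022). The first is
$$c^*=\min_{x\ge0}\ \langle\Delta,x\rangle\quad\text{s.t.}\quad x(N_i)\ge\Delta_i^{-2}\quad\forall i\notin I^*.\tag{LP1}$$
For integers $s\ge0$, let $\epsilon_s=2^{-s}$ and $\Gamma_s=\{i:\Delta_i\le2\epsilon_s\}$, and set
$$D(s)=\min_{x\ge0}\ \sum_j(\Delta_j\vee\epsilon_s)x_j\quad\text{s.t.}\quad x(N_i)\ge\epsilon_s^{-2}\quad\forall i\in\Gamma_s.\tag{LP2}$$
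The second measure is
$$d^*=\max_{0\le s\le S}D(s),\qquad S=\lfloor\log_2(|I^*|/\Delta_{\min})\rfloor .$$
Finally, $J$ is the number of intervals $(\epsilon_s,2\epsilon_s]$ that contain a gap. It is at most the number of distinct positive gaps, and at most $1+\log_2(1/\Delta_{\min})$.

## 3 Sub-optimality of previous guarantees

Each of the three terms of (1) can be improved.

**The leading constant.** Suppose that an algorithm has regret $o(T^p)$ for every $p>0$ on every Gaussian instance. Then $\liminf_T\mathrm{Reg}(T)/\log T\ge2c^*$ on every Gaussian instance with a unique optimal arm and $\mu^*<1$ (Graves and Lai, 1997; Wu et al., 2015). Bound (1) loses a constant factor against this limit, and its authors describe the exact constant as the ideal goal. Bound (2) attains it.

**Complete graph with small gaps.** With a unique optimal arm, $c^*=0$ and $d^*=\Theta(1/\Delta_{\min})$. Bound (1) contains the term $\log^2(1/\Delta_{\min})/\Delta_{\min}$. Bound (2) gives $O(\log(K)/\Delta_{\min})$, the optimal full-information rate (Mourtada and Gaïffas, 2019).

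**Star graph with many leaves.** Let one leaf be optimal and let all other gaps be $1/2$. Then $c^*$, $d^*$ and $J$ are constants. Bound (1) is $O(\log T+K\log K)$, whereas (2) is $O(\log T+\log K)$.

## 4 Instance-dependent finite-time bounds

Consider guarantees of the form $Ac^*\log T+Bd^*$. Full information forces $B=\Omega(\log K)$, and one might expect $B=O(\log K)$ to suffice. However, $d^*$ records only the most expensive scale. The next theorem shows that a learner can be forced to pay $d^*\log K$ at many scales.

**Theorem 4.1.** *Let $K\ge2$, $1\le\alpha_0\le K$ and $J_0\ge1$ be integers. There are a graph with $K$ vertices and $\alpha\le\alpha_0$, and a horizon $T$, with the following property. For every algorithm, even one that knows $T$, some Gaussian instance with a unique optimal arm and $J\le J_0$ satisfies*
$$\mathrm{Reg}(T)\ge c\Big(\alpha_0^{1/13}\,c^*\log(KT)+\min\{J_0,\log(2\alpha_0)\}\,d^*\log K\Big).$$
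*For $\alpha_0=1$, this instance has $c^*=0$.*

Hence, for any fixed $A$, a guarantee $Ac^*\log T+Bd^*$ over this class of problems requires
$$B=\Omega\big(\min\{J_0,\log(2\alpha_0)\}\log K\big).$$
This is immediate when $c\alpha_0^{1/13}\ge A$. Otherwise $\alpha_0$ is bounded in terms of $A$, and the case $\alpha_0=1$ gives the claim. The middle term of (2) is $O(c^*\log(KT))$, so the conclusion also holds for guarantees that include that term.

## 5 Algorithm and regret upper bounds

As in Marinov et al. (2022), the algorithm halves its precision in each phase and explores according to an empirical LP. We add a *check* before each LP. The check plays optimistically until every arm has enough observations for its estimated gap, so errors from earlier phases do not accumulate.

Optimistic play can be expensive on a graph. The LP therefore requests slightly more observations than the next check is likely to need. The surplus is large enough that all checks together cost $O(d^*)$, and small enough to preserve the constant $2$.

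The index is a variant of MOSS (Audibert and Bubeck, 2009), with an iterated logarithm as in Ménard and Garivier (2017). Lattimore and Szepesvári (2017) also place an optimistic fallback behind an optimized allocation.

### 5.1 Algorithm

For $v\ge0$, define
$$\lambda(v)=\log(2K+v),\qquad f(v)=v+10^6\lambda(v),\qquad\eta(v)=10\sqrt{\lambda(v)/f(v)},$$
$$h(v)=\big(1+40\eta(v)\big)\big(2\log(4)f'(v)+12e^{-v/2}f(v)\big).$$
For $g\ge\epsilon_s$, define
$$v_s(g)=2\log\frac g{\epsilon_s},\qquad M_s(g)=\frac{2f(v_s(g))}{g^2},\qquad q_s(g)=\frac{h(v_s(g))}{g^2}.$$
The check of phase $s$ requires $M_s(g)$ observations of an arm with estimated gap $g$. The LP then requests $q_s(g)$ more. The function $\eta$ will bound the relative error of the gap estimates.

The function $M_s$ decreases continuously to zero (Lemma A.1). For $n\ge1$, the confidence width is
$$b_s(n)=\min\{g\ge\epsilon_s:M_s(g)\le n\}.$$
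Given estimates $g\in[\epsilon_s,\infty)^K$, the LP of phase $s$ is
$$\min_{x\ge0}\ \langle g,x\rangle\quad\text{s.t.}\quad x(N_i)\ge q_s(g_i)\quad\forall i\in[K].\tag{LP3}$$
To *round* $x$ is to draw independent integers $X_j\in\{\lfloor x_j\rfloor,\lceil x_j\rceil\}$ with means $x_j$.

Let $n_i$ be the current number of observations of arm $i$, and $\hat\mu_i$ their average. The index of arm $i$ in phase $s$ is $U_i=\hat\mu_i+b_s(n_i)$. If $n_i=0$, we set $\hat\mu_i=0$ and $U_i=\infty$.

> **Algorithm 1**
>
> *Initialization.* Solve (LP3) with $s=0$ and $g\equiv1$. Round the solution and play each arm $j$ exactly $X_j$ times.
>
> For $s=0,1,2,\dots$:
>
> 1. *Check.* While $\max_iU_i>\max_i\hat\mu_i+\epsilon_s$, play an arm of largest index and update the statistics.
> 2. *Estimate.* Fix a leader $\ell\in\arg\max_i\hat\mu_i$ and set $g_i=\hat\mu_\ell-\hat\mu_i+\epsilon_s$ for all $i$.
> 3. *Plan.* Solve (LP3) and round its solution $x$. For each $j$, repeat the following $X_j$ times: play $\ell$ for $\lfloor g_j/\epsilon_s\rfloor$ rounds, then play $j$ once.

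The plays of the leader in step 3 are needed only for the worst-case bound.

An arm played in the check has $n_i<M_s(\epsilon_s)$, so the check terminates. When it ends, $b_s(n_i)\le g_i$, and thus
$$n_i\ge M_s(g_i)\qquad\text{for all }i.\tag{3}$$
In particular, $n_\ell\ge M_s(\epsilon_s)\ge4^{s+1}$. Only phases $s\le s_T:=\lfloor\log_4T\rfloor$ can therefore begin within $T$ rounds, and the algorithm solves $O(\log T)$ LPs.

### 5.2 Regret bound

Conditionally on the history before rounding, the expected regret of the entire plan of phase $s$ is at most
$$\Pi_s=\langle\Delta,x\rangle+\Delta_\ell\langle g,x\rangle/\epsilon_s .$$
For the analysis, fix any integer $\bar s\ge S+4$. It separates early from late phases, and the algorithm does not depend on it. Appendix A.1 defines events $\mathcal E_s$, depending on $\bar s$, on which the estimates of phase $s$ are accurate. The first lemma bounds the cost of the plans on these events.

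**Lemma 5.1.** *For all integers $0\le r\le\bar s$ and $m\ge0$,*
$$\sum_{s=0}^r\Pi_s\mathbf 1_{\mathcal E_s}\le C\sum_{u=0}^rD(u)(\log K+r-u),\tag{4}$$
$$\sum_{s=\bar s+1}^{\bar s+m}\Pi_s\mathbf 1_{\mathcal E_s}\le c^*\Big(2m\log4+C\sqrt{m\log(K+m)}\Big)+C\Big(c^*+\frac1{\Delta_{\min}}\Big)\log K.\tag{5}$$

The second lemma covers inaccurate estimates and all the checks.

**Lemma 5.2.** *Both $\sum_{s\le s_T}\mathbb E[\Pi_s\mathbf 1_{\mathcal E_s^c}]$ and the total expected regret of the checks of phases $0,\dots,s_T$ are at most $C\,2^{\min\{s_T,\bar s\}}$.*

Together with Lemma 7.1, which bounds the sum in (4), these lemmas give the main result.

**Theorem 5.3.** *For every graph, every instance and every $T\ge1$, Algorithm 1 satisfies both*
$$\mathrm{Reg}(T)\le2c^*\Lambda+Cc^*\sqrt{\Lambda\log(K+\Lambda)}+C\kappa\,d^*\log K$$
*and*
$$\mathrm{Reg}(T)\le C\sqrt{\alpha T\log K},$$
*where $\Lambda=\max\{0,\log(T\Delta_{\min}^2)\}$ and $\kappa=\min\{J,\log(2\alpha)\}$.*

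In particular, $\limsup_T\mathrm{Reg}(T)/\log T\le2c^*$, and the regret is bounded whenever $c^*=0$. Neither the optimal arm nor the solution of (LP1) has to be unique. The proofs are in Appendix A.

## 6 Regret lower bounds

We now describe the graph behind Theorem 4.1. Like the reinforced wheel of Marinov et al. (2022), it offers a fast, expensive way to explore and a slow, cheap one. Our construction imposes this choice at many scales and adds a detection problem at each of them.

Assume that $\alpha_0\ge16^{12}$ and $J_0\ge4$; the complete graph handles the other cases. Let $R=2^r$ be the largest power of two with $R^{12}\le\alpha_0$, and set
$$L=\min\{r,\lfloor J_0/2\rfloor-1\},\qquad a=R^5,\qquad m=\lfloor\sqrt K\rfloor,\qquad d=K^3 .$$

**The graph.** For each *level* $u\in[L]$ there are $a$ *blocks* $B_{u,1},\dots,B_{u,a}$. The blocks are disjoint cliques of $m$ arms each. Since $L\le R/4$, they use at most $K/4$ vertices.

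The remaining vertices form a clique, the *core*. In it we single out an arm $o$, *hubs* $H_1,\dots,H_L$ and *probes* $p_1,\dots,p_a$. Every arm of $B_{u,j}$ is joined to $H_u$ and to $p_j$, and there are no other edges. Thus $\alpha\le La+1\le\alpha_0$.

**The instances.** Let $\theta_u=2^{-u}R^4/d$, so that $R^3\le d\theta_u\le R^4/2$. In the base instance $\mu^0$, arm $o$ is optimal with mean $1/2$. The other gaps are as follows.

| Arms | Gap |
|---|---|
| Arms in blocks of level $u$ | $\theta_u$ |
| Hub $H_u$ | $d\theta_u^2$ |
| Other core arms, including the probes | $1/d$ |

For an arm $w$ in a block of level $u$, the instance $\mu^w$ raises the mean of $w$ to $1/2+\theta_u$ and changes nothing else. Every instance has means in $[0,1]$, a unique optimal arm, and at most $2L+2\le J_0$ distinct positive gaps.

**Outline of the proof.** Deciding whether a block of level $u$ contains a raised arm takes order $\log(K)/\theta_u^2$ observations of that block. Under $\mu^0$, the probes supply these observations cheaply, so $c^*\le d/R$. But each probe sees only one block per level, and relying on the probes costs order $Rd\log K$ when a raised arm exists. To avoid this, the learner must use every hub, which costs order $Ld\log K$ under $\mu^0$. All the instances have $d^*\le7d$. Appendix B gives the full proof.

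## 7 Characterizing the additive term

The next lemma shows that only $O(\kappa)$ scales contribute materially to (4).

**Lemma 7.1.** *For all $s\ge 0$, we have $2^s\le D(s)\le2\alpha2^s$. Moreover,*
$$\sum_{u=0}^{S+4}D(u)(\log K+S+4-u)\le C\kappa\,d^*\log K,\qquad c^*+\frac1{\Delta_{\min}}\le C\kappa\,d^*.$$

*Proof.* The set $\Gamma_s$ is nonempty and all costs in (LP2) are at least $\epsilon_s$, so $D(s)\ge2^s$. A maximal independent subset of $\Gamma_s$ dominates $\Gamma_s$, so $D(s)\le2\alpha2^s$.

Multiplying a solution by $4$ shows that $D(s+1)\le4D(s)$. Hence $D(u)\le256d^*$ for $u\le S+4$. If $\Gamma_{s+1}=\Gamma_s$, dividing a solution by $4$ shows that $D(s)\le D(s+1)/2$. The set $\Gamma_s$ changes only $J$ times, so $\sum_{u\le S+4}D(u)\le512(J+1)d^*$.

Write $u=S+4-k$. Since $2^S\le d^*$, we have $D(u)\le32\alpha2^{-k}d^*$. The terms with $k\ge\log_2(2\alpha)$ therefore contribute at most $Cd^*\log K$ to the weighted sum. The other terms have weight at most $C\log K$, and their values $D(u)$ sum to at most $C\min\{J,\log(2\alpha)\}d^*$. This proves the first inequality.

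Every positive gap lies in $(\epsilon_u,2\epsilon_u]$ for some $u\le S+1$. The sum of optimal solutions of (LP2) over these $u$ is thus feasible for (LP1). Hence $c^*\le\sum_{u\le S+1}D(u)\le C\kappa d^*$. Finally, $1/\Delta_{\min}\le2^{S+1}\le2d^*$. ∎

**Comparison with (1).** By the lemma, (2) is $O(c^*\log T+\kappa d^*\log K)$. If $\Delta_{\min}\le K^{-1/4}$, then $\kappa\log K\le C\log^2(1/\Delta_{\min})$. If $\Delta_{\min}>K^{-1/4}$ and the optimal arm is unique, using a dominating set in (LP2) gives $d^*\le\gamma/\Delta_{\min}^2\le\gamma\sqrt K$, so $\kappa d^*\log K\le C\gamma K\log K$. Thus (2) implies (1) whenever the optimal arm is unique or $\Delta_{\min}\le K^{-1/4}$.

## 8 Conclusion

One anytime algorithm attains the exact asymptotic rate, an additive term $O(\kappa d^*\log K)$, and the minimax rate up to a factor $\sqrt{\log K}$. Accepting a larger constant in front of $c^*\log T$ does not reduce the order of the additive term.

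The factor $\kappa\log K$ is optimal in the worst case over problems with given $K$ and given bounds on $\alpha$ and $J$. Particular graphs can allow a smaller factor. We have not optimized the numerical constants, which are large, and we make no optimality claim for the middle term of (2).

## Appendix A: Regret upper bound proofs

### A.1 Concentration

Write $\rho_s(g)=g\,\eta(v_s(g))$, $h_k=h(k\log4)$ and $\eta_k=\eta(k\log4)$.

**Lemma A.1.**

1. *The function $\eta$ is nonincreasing, and $e^{-v/4}/100\le\eta(v)\le1/100$.*
2. *The function $M_s$ decreases strictly to zero, while $g^2M_s(g)$ and $\rho_s(g)$ increase.*
3. *The functions $h$ and $q_s$ are nonincreasing, $h\le Cf$, and $q_s(tg)\ge t^{-4}q_s(g)$ for $t\ge1$.*
4. *We have $h_k\le C(1+2^{-k}\log K)$, and*
$$\sum_{k=1}^m\eta_k\le C\sqrt{m\log(K+m)},\qquad\sum_{k=1}^mh_k\le2m\log4+C\sqrt{m\log(K+m)}+C\log K.$$

*Proof.* The function $f$ is concave, and $K\ge2$ gives $1\le f'\le f/2$. Since $\lambda>1>v\lambda'$, the ratio $f/\lambda=10^6+v/\lambda$ increases. Also $\eta(0)=1/100$ and $(\log\eta)'\ge-f'/(2f)\ge-1/4$. This gives part 1. Part 2 follows from the same bounds and from $M_s(g)=2\epsilon_s^{-2}e^{-v}f(v)$ with $v=v_s(g)$.

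The logarithmic derivatives of $1+40\eta$, $f'$ and $e^{-v/2}f$ lie in $[-\frac14,0]$, $[-\frac14,0]$ and $[-\frac12,0]$, respectively. Hence $-1\le(\log h)'\le0$. Together with $f'\le f/2$, this gives part 3.

Part 4 follows from
$$h_k\le2\log4+C\eta_k+\frac C{1+k}+C2^{-k}(k+\log K)$$
and from $\eta_k\le C\sqrt{\log(K+k)/k}$ for $k\ge1$. ∎

Let the algorithm run forever. The successive observations of arm $i$ are i.i.d., because each action is chosen before the rewards of its round are drawn. If there are finitely many observations, extend them by independent draws. Let $\hat\mu_{i,n}$ be the average of the first $n\ge1$.

For $x>0$, the process $\exp(\pm xn(\hat\mu_{i,n}-\mu_i)-nx^2/2)$ is a nonnegative supermartingale. Ville's maximal inequality gives, for either sign and any real $N>0$,
$$\mathbb P\big(\exists n\ge N:\ \pm(\hat\mu_{i,n}-\mu_i)\ge x\big)\le e^{-Nx^2/2}.\tag{6}$$

Since $\bar s\ge S+4$, we have $\epsilon_{\bar s}\le\Delta_{\min}/(8|I^*|)$. Define
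$$k_s=\max\{0,s-\bar s\},\qquad z_s=2^{k_s/2}\epsilon_s,\qquad\delta_{s,i}=\Delta_i+\epsilon_s,\qquad\xi_{s,i}=\eta(v_s(\delta_{s,i})).$$
If $i\notin I^*$ or $s\le\bar s$, then $\delta_{s,i}\ge2^{k_s}\epsilon_s$, so $z_s\le\sqrt{\epsilon_s\delta_{s,i}}$. In that case Lemma A.1(1) gives
$$v_s(\delta_{s,i})\ge k_s\log4,\qquad z_s/100\le\xi_{s,i}\delta_{s,i}.\tag{7}$$

Define the event
$$\mathcal E_s=\big\{|\hat\mu_{i,n}-\mu_i|\le\rho_s(g)\ \text{ for all }i,\text{ all }g\ge z_s\text{ and all }n\ge M_s(g)\big\}.$$
On $\mathcal E_s$, whenever $g\ge\epsilon_s$ and $n\ge M_s(g)$,
$$|\hat\mu_{i,n}-\mu_i|\le\rho_s(g\vee z_s)\le\rho_s(g)+z_s/100.\tag{8}$$

**Lemma A.2.** *We have $\mathbb P(\mathcal E_s^c)\le C(K+k_s)^{-20}$. On $\mathcal E_s$, the estimates of phase $s$ satisfy $g_i\le2z_s$ for $i\in I^*$, and*
$$|g_i-\delta_{s,i}|\le5\xi_{s,i}\delta_{s,i}\qquad\text{if }i\notin I^*\text{ or }s\le\bar s.$$

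*Proof.* Let $y=2^lz_s$ for an integer $l\ge0$. A violation of $\mathcal E_s$ with $g\in[y,2y)$ implies a deviation above $\rho_s(y)$ at some $n\ge M_s(y)/4$. Since $M_s(y)\rho_s(y)^2=200\lambda(v_s(y))$, inequality (6) bounds its probability for one arm by $2(2K+v_s(y))^{-25}$. Here $v_s(y)=(k_s+2l)\log2$. Summing over $l$ and the arms proves the first claim.

Now assume $\mathcal E_s$. By (3), we can apply (8) to each arm $i$ with $g=g_i$. The leader has $g_\ell=\epsilon_s$, so $\hat\mu_\ell\le\mu^*+z_s/100$. For $i\in I^*$, it follows that $g_i\le\epsilon_s+(g_i+2z_s)/100$, and hence $g_i\le2z_s$. In turn, $\hat\mu_\ell\ge\hat\mu_i\ge\mu^*-2z_s/100$.

For the last claim, write $\delta=\delta_{s,i}$ and $\xi=\xi_{s,i}$. By (7) and (8),
$$|g_i-\delta|\le|\hat\mu_\ell-\mu^*|+|\hat\mu_i-\mu_i|\le3\xi\delta+\rho_s(g_i).$$
If $g_i\le\delta$, then $\rho_s(g_i)\le\xi\delta$. Otherwise $\rho_s(g_i)\le\xi g_i$, so $g_i\le\delta(1+3\xi)/(1-\xi)\le(1+5\xi)\delta$. ∎

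### A.2 Proof of Lemma 5.1

**Early phases.** Let $s\le\bar s$ and assume $\mathcal E_s$. Then $0.95\,\delta_{s,i}\le g_i\le1.05\,\delta_{s,i}$ for all $i$. In particular, $\Delta_\ell\le\epsilon_s$ and $\Delta_i\le2g_i$, so $\Pi_s\le3\langle g,x\rangle$.

For an arm $i$, let $u$ be the largest integer in $[0,s]$ with $i\in\Gamma_u$. It exists because $\Gamma_0=[K]$, and it satisfies $\delta_{s,i}\ge\epsilon_u$. Lemma A.1(3) gives
$$q_s(g_i)\le2q_s(\delta_{s,i})\le2q_s(\epsilon_u)=2h_{s-u}\,\epsilon_u^{-2}.$$
Thus, if $y^{(u)}$ solves (LP2) at scale $u$, the vector $2\sum_{u\le s}h_{s-u}y^{(u)}$ is feasible for (LP3). Since $g_j\le2.1(\Delta_j\vee\epsilon_u)$ for all $u\le s$,
$$\Pi_s\le13\sum_{u\le s}h_{s-u}D(u).$$
Summing over $s\le r$ and using $\sum_{k=0}^nh_k\le C(\log K+n)$ proves (4).

**Late phases.** This step sharpens an exchange argument of Marinov et al. (2022) so that no constant factor is lost. Let $s=\bar s+k$ with $k\ge1$, and assume $\mathcal E_s$. For $j\notin I^*$, Lemma A.2 and (7) give
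$$(1-5\eta_k)\Delta_j\le g_j\le(1+5\eta_k)(1+2^{-k})\Delta_j.$$
In particular, $g_j\ge\epsilon_{\bar s}=2^k\epsilon_s$. The leader is therefore optimal, so $\Pi_s=\langle\Delta,x\rangle$. Moreover,
$$q_s(g_j)\le\frac\beta{\Delta_j^2}\quad\text{with }\beta=\frac{h_k}{(1-5\eta_k)^2},\qquad\zeta:=g(I^*)\le2|I^*|z_s\le\frac{2^{-k/2}\Delta_{\min}}4 .$$

Let $x^*$ solve (LP1). By truncation we may assume $x^*_j\le\Delta_{\min}^{-2}$ for all $j$. Put $Z=x([K]\setminus I^*)$ and
$$y_j=\beta x_j^*+(x_j+Z)\mathbf 1\{j\in I^*\}.$$
The term $\beta x^*$ meets the constraints of (LP3) for suboptimal arms. For $i\in I^*$, we have $y(N_i)\ge x(N_i\cap I^*)+Z\ge x(N_i)$. So $y$ is feasible, and $\langle g,x\rangle\le\langle g,y\rangle$ rearranges to
$$\sum_{j\notin I^*}(g_j-\zeta)x_j\le\beta\langle g,x^*\rangle\le\beta\Big((1+5\eta_k)(1+2^{-k})c^*+\frac\zeta{\Delta_{\min}^2}\Big).$$

For $j\notin I^*$, we have $g_j-\zeta\ge(1-5\eta_k-2^{-k/2}/4)\Delta_j$, and the factor in parentheses is at least $0.7$. Using $h_k\le C(1+2^{-k}\log K)$, we obtain
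$$\Pi_s\le h_kc^*+C\eta_kc^*+C2^{-k/2}\big(c^*+1/\Delta_{\min}\big)\log K.$$
Summing over $k\le m$ with Lemma A.1(4) proves (5). ∎

### A.3 Proof of Lemma 5.2

We first bound the plays of a suboptimal arm without assuming $\mathcal E_s$. Fix $i^*\in I^*$. For $j\notin I^*$, define
$$Y_s=\sup_{n\ge1}\big(\mu^*-\hat\mu_{i^*,n}-b_s(n)\big),\qquad\tau_j=\sup\{n\ge1:\hat\mu_{j,n}-\mu_j\ge\Delta_j/4\},$$
with $\sup\emptyset=0$, and
$$W_{s,j}=\begin{cases}M_s(\epsilon_s)&\text{if }\Delta_j\le4\epsilon_s,\\ M_s(\Delta_j/4)+\tau_j+M_s(\epsilon_s)\mathbf 1\{Y_s>\Delta_j/2\}&\text{otherwise.}\end{cases}$$
Note that $W_{s,j}\ge M_s(\delta_{s,j})\ge1$.

**Lemma A.3.** *Whenever the check of phase $s$ selects an arm $j\notin I^*$, we have $n_j\le W_{s,j}$. Moreover, $\Pi_s\le CK^2\sum_{j\notin I^*}\Delta_jW_{s,j}$.*

*Proof.* We claim that for $g\ge\epsilon_s$,
$$n_j\ge M_s(g)\ \text{ and }\ \hat\mu_j+g\ge\mu^*-Y_s\quad\Longrightarrow\quad M_s(g)\le W_{s,j}.\tag{9}$$
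This is immediate if $\Delta_j\le4\epsilon_s$, if $Y_s>\Delta_j/2$, or if $g\ge\Delta_j/4$. In the remaining case $\hat\mu_j-\mu_j\ge\Delta_j/4$, so $M_s(g)\le n_j\le\tau_j$.

Suppose that the check selects $j$. The case $n_j=0$ is trivial. Otherwise $b_s(n_j)>\epsilon_s$, so $n_j=M_s(b_s(n_j))$. Also $U_j\ge U_{i^*}\ge\mu^*-Y_s$. Applying (9) with $g=b_s(n_j)$ proves the first statement.

When the check ends, $\hat\mu_j+g_j=\hat\mu_\ell+\epsilon_s\ge U_{i^*}$. By (3) and (9), $M_s(g_j)\le W_{s,j}$ for all $j\notin I^*$.

Next, the solution of (LP3) satisfies $x_j\le K^2h(0)/g_j^2$. Otherwise $x_j$ strictly exceeds $q_s(g_i)$ for every $i$ with $g_i\ge g_j/K$. We could then lower $x_j$ slightly and raise each $x_i$ with $g_i<g_j/K$ by the same amount. This preserves feasibility and lowers the objective, a contradiction. Hence $x_j\le CK^2M_s(g_j)\le CK^2W_{s,j}$ for $j\notin I^*$.

Finally, the vector $(q_s(g_i))_i$ is feasible, so $\langle g,x\rangle/\epsilon_s\le Kh(0)/\epsilon_s^2\le CKM_s(g_\ell)$. If $\ell\notin I^*$, this is at most $CKW_{s,\ell}$. ∎

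**Lemma A.4.** *Let $j\notin I^*$, and let $\mathcal B$ be any event with $\mathbb P(\mathcal B)\le C(K+k_s)^{-20}$. Then*
$$\Delta_j\,\mathbb E[W_{s,j}\mathbf 1_{\mathcal B}]\le C\,2^{\min\{s,\bar s\}}(K+k_s)^{-9}.$$

*Proof.* If $\Delta_j\le4\epsilon_s$, then $s<\bar s$ and $\Delta_jW_{s,j}\le8f(0)2^s\le CK2^s$, which suffices.

Otherwise, put $\varepsilon=2^{-\min\{s,\bar s\}}\le\Delta_j/4$, $z=\Delta_j/2$ and $v=v_s(z)=k_s\log4+2\log(z/\varepsilon)$. Then $v\ge k_s$ and $f(v)\le C(K+k_s)\Delta_j/\varepsilon$.

By (6), $\mathbb P(\tau_j\ge t)\le e^{-t\Delta_j^2/32}$ for $t>0$, so $\mathbb E\tau_j^2\le C\Delta_j^{-4}$. The Cauchy–Schwarz inequality gives
$$\Delta_j\,\mathbb E\big[(M_s(\Delta_j/4)+\tau_j)\mathbf 1_{\mathcal B}\big]\le\frac{Cf(v)}{\Delta_j}\sqrt{\mathbb P(\mathcal B)}\le\frac C\varepsilon(K+k_s)^{-9}.$$

If $Y_s>z$, some $n$ has $\mu^*-\hat\mu_{i^*,n}>z+b_s(n)$. With $l=\lceil b_s(n)/z\rceil$, this deviation exceeds $lz$, and $n\ge M_s(lz)$. By (6),
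$$\mathbb P(Y_s>z)\le\sum_{l\ge1}e^{-f(v_s(lz))}\le\sum_{l\ge1}\Big(\frac{\epsilon_s}{lz}\Big)^2(2K+v)^{-10^6}.$$
Thus $\Delta_jM_s(\epsilon_s)\,\mathbb P(Y_s>z)\le16f(0)(2K+v)^{-10^6}/\Delta_j\le C(K+k_s)^{-9}/\varepsilon$. ∎

We will sum this bound using
$$K^3\sum_{s\le s_T}2^{\min\{s,\bar s\}}(K+k_s)^{-9}\le C\,2^{\min\{s_T,\bar s\}}.\tag{10}$$
Lemmas A.2–A.4 and (10) prove the claim of Lemma 5.2 about the plans.

It remains to bound the regret of the checks. Fix $i\notin I^*$, and write $\delta_s=\delta_{s,i}$ and $\xi_s=\xi_{s,i}$. Treat the initialization as plan $-1$, and define the deterministic targets
$$a_{-1}=h(0),\qquad a_u=(1-20\xi_u)\,q_u(\delta_u)\quad(u\ge0),\qquad A_s=\sum_{u=-1}^{s-1}a_u .$$

**Step 1: the targets contain a surplus.** We show by induction that
$$A_s\ge(1+8\xi_s)M_s(\delta_s).\tag{11}$$
For $s=0$, this follows from $h(0)\ge12f(0)$ and $M_0(\delta_0)\le2f(0)$.

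For the inductive step, let $v=v_s(\delta_s)$, $v^+=v_{s+1}(\delta_{s+1})$ and $y=e^{-v/2}=\epsilon_s/\delta_s$. Then $v\le v^+\le v+\log4$. So $\xi_{s+1}\le\xi_s$ and $f(v^+)\le f(v)+\log(4)f'(v)\le2f(v)$. Also $\delta_s^2/\delta_{s+1}^2=(1-y/2)^{-2}\le1+3y$. Therefore
$$M_{s+1}(\delta_{s+1})-M_s(\delta_s)\le\frac{2\log(4)f'(v)+12yf(v)}{\delta_s^2}=\frac{q_s(\delta_s)}{1+40\xi_s}.$$
Since $1+8\xi\le(1-20\xi)(1+40\xi)$ for $0\le\xi\le1/100$, inequality (11) holds at $s+1$.

Because $\delta_s\le2$, we also have
$$\xi_s^2M_s(\delta_s)\ge50\,\lambda(v_s(\delta_s)).\tag{12}$$

**Step 2: on $\mathcal E_s$, the check needs fewer observations than the target.** Assume $\mathcal E_s$, and suppose that the check of phase $s$ selects $i$. We claim that at that moment
$$n_i+1\le(1-\xi_s)A_s.\tag{13}$$

If $n_i\ge1$, all indices are finite. Put $b=b_s(n_i)$, so that $n_i=M_s(b)$. The map $t\mapsto t-(t\vee z_s)/100$ is increasing, so (8) gives
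$$\mu^*+\epsilon_s-z_s/100\le U_{i^*}\le U_i\le\mu_i+b+\rho_s(b)+z_s/100.$$
By (7), $\delta_s\le b+\rho_s(b)+2\xi_s\delta_s$. Since $\rho_s(b)\le\xi_s\delta_s$ when $b\le\delta_s$, this forces $b\ge(1-3\xi_s)\delta_s$. By Lemma A.1(2),
$$n_i\le(1-3\xi_s)^{-2}M_s(\delta_s)\le(1+6.3\,\xi_s)M_s(\delta_s).$$
This also holds if $n_i=0$. By (11), $(1-\xi_s)A_s\ge(1+6.9\,\xi_s)M_s(\delta_s)$. By (12), $0.6\,\xi_sM_s(\delta_s)\ge1$. This proves (13).

**Step 3: the plans nearly meet the targets.** Let $x^{(u)}$ and $X^{(u)}$ be the LP solution and its rounding in plan $u$. That plan observes $i$ at least $O_u=X^{(u)}(N_i)$ times. Define the shortfall
$$\sigma_u=\max\{0,\ a_u-x^{(u)}(N_i)\},$$
which is determined before the rounding. We have $\sigma_{-1}=0$. For $u\ge0$, on $\mathcal E_u$,
$$x^{(u)}(N_i)\ge q_u(g_i)\ge(1+5\xi_u)^{-4}q_u(\delta_u)\ge a_u.$$
Since $a_u\le CM_u(\delta_u)\le CW_{u,i}$, it follows that
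$$\sigma_u\le CW_{u,i}\mathbf 1_{\mathcal E_u^c}.\tag{14}$$

Given the past, $O_u$ is a sum of independent $\{0,1\}$-valued variables with total mean $x^{(u)}(N_i)$. So for $t>0$, the conditional expectation of $e^{-t(O_u+\sigma_u)}$ is at most $\exp(-(1-e^{-t})a_u)$. Define
$$\mathcal R_s=\Big\{\sum_{u=-1}^{s-1}(O_u+\sigma_u)\ge(1-\xi_s)A_s\Big\}.$$
Iterate the conditional bound and apply Markov's inequality with $t=\xi_s$. With (11), (12) and (7), this gives
$$\mathbb P(\mathcal R_s^c)\le e^{-\xi_s^2A_s/2}\le(K+k_s)^{-25}.$$

**Step 4: charging the checks to rare events.** Let $P_i$ be the total number of plays of $i$ in the checks of phases $0,\dots,s_T$. If $P_i>0$, let $s$ be the phase of the last such play. Just before that play,
$$n_i\ge P_i-1+\sum_{u=-1}^{s-1}O_u .$$
If $\mathcal E_s\cap\mathcal R_s$ holds, (13) gives $P_i\le\sum_{u<s}\sigma_u$. If not, Lemma A.3 gives $P_i\le W_{s,i}+1\le2W_{s,i}$. By (14), in all cases
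$$P_i\le C\sum_{u=0}^{s_T}W_{u,i}\,\mathbf 1_{\mathcal E_u^c\cup\mathcal R_u^c}.$$
Multiply by $\Delta_i$, apply Lemma A.4, and sum over $i\notin I^*$ using (10). ∎

### A.4 Proof of Theorem 5.3

The LP of the initialization has value $h(0)D(0)$, so the initialization has expected regret at most $CD(0)\log K$. Every later round up to $T$ belongs to a phase $s\le s_T$.

**Instance-dependent bound.** Take $\bar s=S+4$ and $m=\max\{0,s_T-\bar s\}$. Since $4^{s_T}\le T$ and $\epsilon_{\bar s}\le\Delta_{\min}$, we have $m\log4\le\Lambda$.

By Lemma 5.2, the checks and the plans outside the events $\mathcal E_s$ cost at most $C2^{S+4}\le Cd^*$. By (4) and Lemma 7.1, the initialization and the remaining early plans cost at most $C\kappa d^*\log K$. By (5) and Lemma 7.1, the remaining late plans cost at most
$$2c^*\Lambda+Cc^*\sqrt{\Lambda\log(K+\Lambda)}+C\kappa d^*\log K.$$
Adding these terms proves the first bound.

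**Worst-case bound.** We may assume $T\ge\alpha\log K$, since $\mathrm{Reg}(T)\le T$. Take $\bar s=\max\{S+4,s_T\}$, and let $r\ge0$ be the largest integer with $2^r\le\sqrt{T/(\alpha\log K)}$.

The quantities in Lemma 5.2 are at most $C\sqrt T$. By (4) and $D(u)\le2\alpha2^u$, the initialization and the terms $\Pi_s\mathbf 1_{\mathcal E_s}$ with $s\le\min\{r,s_T\}$ total at most $C\alpha2^r\log K\le C\sqrt{\alpha T\log K}$.

For $r<s\le s_T$, let $\mathcal F_s$ be the event that $g_j\ge0.95\,\delta_{s,j}$ for all $j$. It contains $\mathcal E_s$ and is determined before the rounding. The expected regret of plan $s$ on $\mathcal F_s^c$ is therefore at most $\mathbb E[\Pi_s\mathbf 1_{\mathcal E_s^c}]$, which we have already counted.

On $\mathcal F_s$, we have $\Delta_\ell\le\epsilon_s$ and $\Delta_j\le2\epsilon_s(\lfloor g_j/\epsilon_s\rfloor+1)$. Each of the $X_j$ plays of $j$ is preceded by its own $\lfloor g_j/\epsilon_s\rfloor$ plays of $\ell$. So, for every $t$, the gaps in the first $t$ rounds of the plan sum to at most $3\epsilon_st$. Within the first $T$ rounds, these plans cost at most $3\epsilon_{r+1}T\le3\sqrt{\alpha T\log K}$. ∎

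## Appendix B: Proof of Theorem 4.1

### B.1 The case $\alpha_0<16^{12}$ or $J_0\le3$

Here $\min\{J_0,\log(2\alpha_0)\}\le C$. Use the complete graph and $T=\lfloor8\log K\rfloor$. Under $\mathbb P_0$ all means are $1/2$, and under $\mathbb P_w$ the mean of arm $w$ is raised to $3/4$. Each raised instance has $c^*=0$, $d^*=4$ and $J=1$.

Over $T$ rounds, the likelihood ratio $d\mathbb P_w/d\mathbb P_0$ has second moment $e^{T/16}\le\sqrt K$. By Cauchy–Schwarz,
$$\frac1K\sum_w\mathbb P_w(i_t=w)\le\frac{K^{1/4}}K\sum_w\sqrt{\mathbb P_0(i_t=w)}\le K^{-1/4}.$$
Some raised instance therefore has regret at least $(1-2^{-1/4})T/4\ge c\log K$.

### B.2 The main case

We use the construction of Section 6.

**Lemma B.1.** *All the instances have $d^*\le7d$. Moreover, $c^*(\mu^0)\le d/R$ and $c^*(\mu^w)\le3Ld$.*

*Proof.* Fix one of the instances and $s\le S$. Then $\epsilon_s\ge\Delta_{\min}\ge1/d$ and $\Delta_o\le\Delta_{\min}$. The set $\Gamma_s$ meets level $v$ only if $\theta_v\le2\epsilon_s$. This includes the level $u$ of a raised arm, for which $\theta_u=\Delta_{\min}$.

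In (LP2), put weight $\epsilon_s^{-2}$ on $o$ and on the hubs of these levels. This is feasible. The cost of $H_v$ is at most $d\theta_v^2+\epsilon_s$, and each of these levels has $1/\epsilon_s\le2/\theta_v\le2d/R^3$. Therefore
$$D(s)\le d+\sum_{v:\ \theta_v\le2\epsilon_s}\Big(\frac{d\theta_v^2}{\epsilon_s^2}+\frac{2d}{R^3}\Big)\le d+\frac{16d}3+\frac{2Ld}{R^3}\le7d.$$

Under $\mu^0$, arm $o$ covers the core at no cost in (LP1). Weight $\theta_L^{-2}$ on each probe covers all blocks, at cost $a/(d\theta_L^2)\le d/R$.

Under $\mu^w$ with $w$ in level $u$, put weight $\theta_u^{-2}$ on $o$ and $(\theta_u+\theta_v)^{-2}$ on each $H_v$. This is feasible for (LP1) and costs at most $1/\theta_u+L(d+1/\theta_u)\le3Ld$. ∎

Define
$$\nu_u=\Big\lfloor\frac{\log(1+m/16)}{4\theta_u^2}\Big\rfloor,\qquad T_u=\frac{a\nu_u}8,\qquad T=T_L=\max_uT_u .$$
Then $\nu_u\ge c\log(K)/\theta_u^2$. Also $T\le R^5d^2\log K\le K^8$, so $\log(KT)\le9\log K$.

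Fix an algorithm. Let $\mathbb P_0$ and $\mathbb P_w$ be the laws of its interaction with $\mu^0$ and $\mu^w$. Let $\mathcal H_u$ be the event that $H_u$ is played at most $\nu_u/2$ times in the first $T_u$ rounds.

**Case 1: $\mathbb P_0(\mathcal H_u)\le1/2$ for every $u$.** Under $\mu^0$, each hub $H_u$ is played at least $\nu_u/4$ times in expectation. Hence
$$\mathrm{Reg}(T)\ge\sum_{u=1}^L\frac{d\theta_u^2\nu_u}4\ge cLd\log K.$$

**Case 2: $\mathbb P_0(\mathcal H_u)>1/2$ for some $u$.** Every arm other than $H_u$ observes at most one block of level $u$. So in the first $T_u$ rounds, at most $a/4$ of these blocks are observed more than $\nu_u/2$ times through such arms. On $\mathcal H_u$, each of the other blocks is observed at most $\nu_u$ times in total. By averaging, there is a block $B$ of level $u$ for which the event
$$\mathcal G=\{B\text{ is observed at most }\nu_u\text{ times in the first }T_u\text{ rounds}\}$$
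has $\mathbb P_0(\mathcal G)\ge3/8$.

We now use the standard second-moment argument for detection problems (see, e.g., Addario-Berry et al., 2010). Draw the sequence of observations of each arm in advance. The arms of $B$ are always observed together. Hence $\mathcal G$ is determined by the first $\nu_u$ observations of each arm of $B$, the sequences of the other arms, and the randomness of the algorithm.

On these variables, the likelihood ratio $Z_w=d\mathbb P_w/d\mathbb P_0$, for $w\in B$, depends only on the $\nu_u$ observations of $w$. Under $\mathbb P_0$ the $Z_w$ are independent, with mean $1$ and second moment $e^{4\theta_u^2\nu_u}\le1+m/16$. Their average $\bar Z$ thus has variance at most $1/16$, and
$$\frac1m\sum_{w\in B}\mathbb P_w(\mathcal G)\ge\mathbb P_0(\mathcal G)-\frac12\mathbb E_0|\bar Z-1|\ge\frac38-\frac18=\frac14 .$$

Choose $w\in B$ with $\mathbb P_w(\mathcal G)\ge1/4$. On $\mathcal G$, arm $w$ is played at most $\nu_u$ times in the first $T_u$ rounds. Under $\mu^w$, every other arm has gap at least $\theta_u$. Therefore
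$$\mathrm{Reg}(T)\ge\frac{(T_u-\nu_u)\theta_u}4\ge\frac{a\nu_u\theta_u}{64}\ge\frac{cR^5\log K}{\theta_u}\ge cRd\log K.$$

**Combining the cases.** By Lemma B.1 and $L\le R$, the instance found in either case satisfies
$$\mathrm{Reg}(T)\ge cL\,d^*\log K\qquad\text{and}\qquad\mathrm{Reg}(T)\ge c\,\frac RL\,c^*\log(KT).$$
Since $R>\alpha_0^{1/12}/2$, we have $L\ge c\min\{J_0,\log(2\alpha_0)\}$ and $R/L\ge R/\log_2R\ge c\,\alpha_0^{1/13}$. Averaging the two inequalities proves the theorem. ∎
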